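\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Cutoff for Ordering Information in\\ Multispecies Long-Range Swap Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Place $n$ particles on consecutive sites of $\Z$ in a uniformly random species order $W_0$, and let them move by long-range swaps. We determine when the order $W_t$ becomes independent of $W_0$ as $n\to\infty$. Suppose that there are $q\ge2$ species, with $q$ fixed and with positive limiting proportions, and that equal particles either always block or always push each other. Then there is a cutoff at an explicit time $\tau^*n$. At time $\tau n$ the mutual information between $W_0$ and $W_t$ is at least $n^{1/3-o(1)}$ if $\tau<\tau^*$, and it tends to zero if $\tau>\tau^*$. The full configuration has its own cutoff, which for some compositions is strictly later, and pushing always forgets strictly earlier than blocking. The main step concerns TASEP and PushTASEP started from a uniformly random block: the exact positions of order $n$ particles strictly inside the rarefaction fan jointly carry vanishing information about the block. For $n$ distinct species there is no cutoff, and the information at time $\tau n^3$ converges to $1/(72\tau)$. For other initial sites and a prior on two words the information can increase with time, which answers a question of Lee.
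\end{abstract}

\section{Introduction}

Reading the labels of finitely many particles on $\Z$ from left to right gives their \emph{species word}. Let $W_t$ be this word at time $t$ under the long-range swap dynamics \cite{LeeModel,LeeInterp}. In these dynamics a particle whose clock rings passes over the stronger particles on its right and changes places with the first weaker particle or vacancy. A particle of its own species either stops it (the \emph{blocking}, or TASEP-type, rule) or is passed over as well (the \emph{pushing}, or drop--push-type, rule). Species are numbered from $1$, the weakest, to $q$, the strongest. There are $n_i$ particles of species $i$ and $n$ particles in all.

Lee \cite{Lee} introduced the mutual information $I(W_0;W_t)$ as a measure of the memory of this system and asked how its loss depends on the composition $(n_1,\ldots,n_q)$. His results are expansions as $t\downarrow0$ and as $t\to\infty$ at a fixed particle number. How long does a large system take to forget its order? Does it forget gradually or abruptly? We answer these questions for a fixed number of species and for distinct species, and the two answers are very different.

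\subsection{Main results}

Except in Proposition~\ref{prop:mono}, the particles start on consecutive sites, $W_0$ is uniform among the words of the given composition, and all species follow the same rule.

\paragraph{Cutoff for a fixed number of species.}
Let $q\ge2$ be fixed and let $n_i/n\to p_i>0$. Theorem~\ref{thm:main} gives an explicit $\tau^*\in(0,\infty)$, depending on the rule and on $(p_1,\ldots,p_q)$, such that
\[
 I(W_0;W_{\tau n})\ge n^{1/3-o(1)}\quad(\tau<\tau^*),\qquad
 I(W_0;W_{\tau n})\to0\quad(\tau>\tau^*).
\]
The second limit concerns the total information, with no normalization by $n$. The total variation distance between the law of $(W_0,W_{\tau n})$ and the product of its marginals tends to one in the first case and to zero in the second. For two species, with $p$ the proportion of the stronger one,
\begin{equation}\label{eq:two}
 \tau^*_{\rm block}=\min\Bigl\{\frac1p,\ \frac{4(1-p)}{p^2(2-p)^2}\Bigr\},\qquad
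 \tau^*_{\rm push}=\frac{(1-p)^2}{p}\min\Bigl\{1,\ \frac{1+\sqrt{1-p^2}}{2p}\Bigr\}.
\end{equation}
Thus an even mixture forgets its order at time $2n$ under blocking and at time $n/2$ under pushing.

The two terms in each minimum come from different mechanisms. A rarefaction fan spreads through each species and erases its initial arrangement. The particles that the fan has not reached remember that arrangement, but the word shows it only where they are interleaved with another species. If they separate from all other species, the word forgets while the configuration still remembers. We determine the cutoff time of the full configuration as well. For all proportions, the configuration under pushing forgets strictly before the word under blocking (Corollary~\ref{cor:rules}).

\paragraph{Loss of information in a rarefaction fan.}
The main difficulty is to show that a fan retains nothing, although it contains order $n$ particles and each is observed exactly. We prove that TASEP and PushTASEP started from a packed half-line forget any finite perturbation in total variation, when order $t$ particles are observed at time $t$ (Theorem~\ref{thm:merge}). Certain random perturbations commute with the dynamics. Each of them can therefore be produced by a change of measure in any one of many disjoint time windows, and averaging these independent densities makes it invisible. Analytic continuation extends the conclusion to all finite perturbations. Proposition~\ref{prop:fan} passes to a uniformly random block.

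\paragraph{Distinct species.}
If $q=n$, then $I(W_0;W_{\tau n^3})\to1/(72\tau)$ for every $\tau>0$, and the total variation distance has an explicit continuous profile (Theorem~\ref{thm:distinct}). The time scale is cubic and there is no cutoff. Lee \cite[Section~7]{Lee} asks whether $I(W_0;W_t)$ is nonincreasing for distinct species on arbitrary fixed sites with an arbitrary prior. Proposition~\ref{prop:mono} shows that it need not be when $n$ is large.

\subsection{Relation to existing work}

The closest work is \cite{Lee}, from which we take the reduction to independent single-species processes. Its long-time results treat distinct species and two three-particle compositions. For distinct species it gives $I(W_0;W_t)\sim C_n/t$ at fixed $n$, with $C_n\sim n^3/72$, but no error bound uniform in $n$. Information loss for growing decks has been studied for riffle shuffles \cite{SGO}.

Labb\'e and Lacoin \cite{LL} proved cutoff at a hydrodynamic time for asymmetric exclusion on a segment, where the equilibrium is almost frozen. Schmid and Sly \cite{SS} found the order of the mixing time of TASEP on a circle and showed that there is no cutoff. Our system has no equilibrium and is still spreading when it forgets.

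The time at which a fan reaches the end of a block is elementary hydrodynamics. The transport of initial fluctuations along characteristics \cite{FF,BCS} and the change of one-point statistics at the edge of a fan \cite{BBP,BC} are well known, and Lemma~\ref{lem:transport} is a version of the former. Total variation comparisons of increments are available in windows of size $o(t^{2/3})$ \cite{BBS}. These results do not control the joint law of order $t$ particles. Lemma~\ref{lem:local} uses the standard comparison with a stationary process, as in \cite{CP,BBS}.

The link between these particle systems and Young tableaux, and the existence of commuting discrete-time dynamics, are known \cite{DW,BF}. We use the plactic Schur functions of Lascoux and Sch\"utzenberger \cite{LS}, in the manner of Fomin and Greene \cite{FG}, together with the Charlier ensemble \cite{J01}. Spreading a perturbation over many scales is an idea of Mermin--Wagner type. It was used for planar growth by Pemantle and Peres \cite{PP}, and a related time shift appears in \cite{SS}. Here commutativity lets us spread a change of the \emph{initial configuration} in this way. Theorem~\ref{thm:distinct} uses the classical approximation of a linear statistic by a rank statistic \cite{HS}.

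\subsection{Organization of the paper}

Section~\ref{sec:model} defines the model and its coordinates. Section~\ref{sec:time} states the cutoff theorem and derives its corollaries. Section~\ref{sec:single} collects estimates for one species, and Section~\ref{sec:fan} proves that a fan forgets. The cutoff theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:distinct} treats distinct species, and Section~\ref{sec:summary} lists open problems.

\section{The particle model and its coordinates}\label{sec:model}

A configuration $\eta\colon\Z\to\{0,\ldots,q\}$ has $n_i$ sites with label $i$ for each $i\ge1$. All other sites are vacant and have label $0$. We write $n_{\le i}=n_1+\cdots+n_i$ and $n_{<i}=n_{\le i}-n_i$.

\begin{definition}[Long-range swaps]
Let $\alpha=0$ for blocking and $\alpha=1$ for pushing. The particles carry independent Poisson clocks of rate one. A ring of a particle of species $i$ at $x$ interchanges the labels at $x$ and at $\min\{y>x:\eta(y)\le i-\alpha\}$.
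\end{definition}

The process $\eta_t$ starts on $0,\ldots,n-1$ with a uniform word $W_0$, independent of the clocks. For discrete random variables $X,Y$, let $\Delta(X;Y)$ be the total variation distance between their joint law and the product of their laws. It equals the mean distance between the conditional law of $Y$ given $X$ and the law of $Y$. Logarithms are natural, so Pinsker's inequality reads $2\Delta(X;Y)^2\le I(X;Y)$.

\paragraph{Coordinates.}
To treat the two rules together, \emph{we reflect space by $x\mapsto n-1-x$ when $\alpha=0$}. This reverses every word and changes neither $I$ nor $\Delta$. After the reflection, let $(i,k)$ be the $k$th particle of species $i$ from the left and let $x_{i,k}$ be its site. Put
\[
 F_i(x)=x-\#\{y<x:\eta(y)\ge i\},\qquad d_{i,k}=F_i(x_{i,k}),\qquad \mathbf d_i=(d_{i,k})_{k\le n_i}.
\]
The \emph{single-species process} acts on nondecreasing integer sequences $(d_1,d_2,\ldots)$. Each index $k$ rings at rate one, and a ring at $k$ has the effect
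\begin{equation}\label{eq:move}
\begin{aligned}
 d_k&\mapsto\max(d_k-1,\,d_{k-1})&&(\alpha=0),\\
 d_l&\mapsto\max(d_l,\,d_k+1)\ \text{ for all }l\ge k&&(\alpha=1).
\end{aligned}
\end{equation}
The term $d_{k-1}$ is omitted for the first index. The positions $d_k+k-1$ form a left-moving TASEP if $\alpha=0$ and a right-moving PushTASEP if $\alpha=1$. Every initial segment of the sequence evolves autonomously, so infinite sequences are allowed. In this notation \cite[Proposition~6.1]{Lee} reads as follows.

\begin{proposition}[Lee's reduction]\label{prop:lee}
The map $\eta\mapsto(\mathbf d_1,\ldots,\mathbf d_q)$ is a bijection onto the $q$-tuples of nondecreasing integer sequences of lengths $n_1,\ldots,n_q$. Given $\eta_0$, the sequences $\mathbf d_i(t)$ are independent single-species processes.
\end{proposition}

Form a binary word $U_i$ from $W_0$ by deleting the letters above $i$ and writing $1$ for $i$ and $0$ for each smaller letter. Then $d_{i,k}(0)$ is the number of zeros before the $k$th one in $U_i$. The map $W_0\mapsto(U_1,\ldots,U_q)$ is a bijection onto a product set. Hence the $U_i$ are independent, and $U_i$ is uniform among the words with $n_i$ ones and $n_{<i}$ zeros. The word $U_1$ is deterministic.

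\paragraph{Recovering the word.}
For $i\ne j$ set
\begin{equation}\label{eq:zeta}
 \zeta_{ij}(k)=\begin{cases}d_{i,k}-n_{<i},&j<i,\\ d_{i,k}+k-\frac12-n_{\le i},&j>i.\end{cases}
\end{equation}

\begin{lemma}\label{lem:read}
\textup{(a)} Suppose that all particles of the species strictly between $i$ and $j$ lie to the left of $(i,k)$. Then $(j,l)$ lies to the left of $(i,k)$ if and only if $\zeta_{ji}(l)<\zeta_{ij}(k)$.

\textup{(b)} On the set of configurations in which all particles of all species $j\ne i$ lie to the left of $(i,k)$, the word is a function of $(\mathbf d_j)_{j\ne i}$ and $(d_{i,l})_{l\le k}$.
\end{lemma}

\begin{proof}
Write $x=x_{i,k}$ and note that $F_j(y+1)-F_j(y)=\one\{\eta(y)<j\}$. If $j>i$, then $x_{j,l}<x$ is equivalent to $F_j(x_{j,l})\le F_j(x)$. Under the hypothesis of (a) this reads $d_{j,l}\le d_{i,k}+k-1+n_{<j}-n_{\le i}$. If $j<i$, then $x_{j,l}<x$ is equivalent to $F_{j+1}(x_{j,l})<F_{j+1}(x)$, which reads $d_{j,l}+l-1<d_{i,k}-n_{<i}+n_{\le j}$. This proves (a).

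The site $x_{j,l}$ is the unique one at which $F_{j+1}$ steps from $d_{j,l}+l-1$ to $d_{j,l}+l$. By descending induction on $j$, the data in (b) determine the sites of the species above $i$, and then $x_{i,1},\ldots,x_{i,k}$. The induction continues through the species below $i$, because they lie to the left of $x$, where $F_{j+1}$ is already known. The remaining $n_i-k$ letters all equal $i$.
\end{proof}

\section{The forgetting time}\label{sec:time}

Fix $q\ge2$ and positive numbers $p_1,\ldots,p_q$ with sum one. Put $P_i=p_1+\cdots+p_i$ and $P_0=0$, and define
\[
 \gamma_i=\frac{P_{i-\alpha}}{p_i},\qquad T_i=\frac{P_{i-\alpha}^2}{p_i},\qquad
 E_i(\tau)=\begin{cases}\tau/\gamma_i,&0\le\tau<T_i,\\ 2\sqrt{p_i\tau}-P_{i-\alpha},&\tau\ge T_i.\end{cases}
\]
For $i\ge2$ and $j\ne i$, define
\[
 L_{ij}(\tau)=\begin{cases}
 \bigl(2\gamma_i^{-1}-(1-\alpha)\gamma_i^{-2}\bigr)\tau-P_{i-1},&j<i,\\[2pt]
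 \bigl(2\gamma_i^{-1}+\alpha\gamma_i^{-2}\bigr)\tau-P_i,&j>i.\end{cases}
\]
The function $E_j-L_{ij}$ is concave, is positive at $0$ and tends to $-\infty$. Let $\tau_{ij}$ be its unique positive zero, which is found from a quadratic equation in $\sqrt\tau$. We shall see that the fan of species $i$ reaches its last particle at time $T_in$. The conditions $\tau>\tau_{ij}$ for all $j\ne i$ say that no other species extends beyond that fan. Set
\begin{equation}\label{eq:tau}
 \tau^*_\alpha=\max_{2\le i\le q}\ \min\Bigl\{T_i,\ \max_{j\ne i}\tau_{ij}\Bigr\},
 \qquad \bar\tau_\alpha=\max_{2\le i\le q}T_i .
\end{equation}

\begin{theorem}[Cutoff]\label{thm:main}
Fix $q\ge2$ and $\alpha\in\{0,1\}$, and let $n\to\infty$ with $n_i/n\to p_i>0$ for every $i$. Start on consecutive sites with a uniform word, and let $t=\tau n$ with $\tau>0$ fixed.
\begin{enumerate}
\item[(i)] If $\tau<\tau^*_\alpha$, then $\Delta(W_0;W_t)\to1$, and for every $\varepsilon>0$ we have $I(W_0;W_t)\ge n^{1/3-\varepsilon}$ for all large $n$.
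\item[(ii)] If $\tau>\tau^*_\alpha$, then $I(W_0;W_t)\to0$ and $\Delta(W_0;W_t)\to0$.
\item[(iii)] Both statements hold with $\eta_t$ in place of $W_t$ and $\bar\tau_\alpha$ in place of $\tau^*_\alpha$.
\end{enumerate}
\end{theorem}

For $q=2$, solving $E_1=L_{21}$ gives \eqref{eq:two}. Under pushing, the word then forgets strictly before the configuration exactly when $p>4/5$. Under blocking this happens exactly when $p$ exceeds the real root $0.704\ldots$ of $p(2-p)^2=4(1-p)$. Between the two times, $I(W_0;W_t)\to0$ while $I(W_0;\eta_t)\to\infty$.

\begin{corollary}[One species]
Start TASEP \textup{($\alpha=0$)} or PushTASEP \textup{($\alpha=1$)} on $\Z$ from a uniform $m$-element subset of $\{0,\ldots,n-1\}$, where $m/n\to\rho\in(0,1)$. The mutual information between the configurations at times $0$ and $\tau n$ tends to infinity if $\tau<(1-\alpha\rho)^2/\rho$ and to zero if $\tau>(1-\alpha\rho)^2/\rho$.
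\end{corollary}

\begin{proof}
For $q=2$ we have $I(W_0;\eta_t)=I(U_2;\mathbf d_2(t))$. Apply part (iii).
\end{proof}

\begin{corollary}[Pushing forgets first]\label{cor:rules}
For all positive proportions, $\tau_1^*\le\bar\tau_1<\tau_0^*$.
\end{corollary}

\begin{proof}
The first inequality is clear. Suppose that $\tau:=P_{i-1}^2/p_i\ge\tau_0^*$ for some $i\ge2$, and take $\alpha=0$ in what follows. For $l\ge2$ the function $E_l-L_{lj}$ is affine on $[0,T_l]$, positive at $0$ and zero at $T_l$. If $T_l>\tau$, then \eqref{eq:tau} gives $\tau\ge\tau_{lj}$, and hence $E_j(\tau)\le L_{lj}(\tau)<E_l(\tau)$, for all $j\ne l$. So at most one $l\ge2$ has $T_l>\tau$, and $l=i$ does.

Take $j=i-1$. Either $\tau\ge T_j$ and $E_j(\tau)\ge P_{i-1}$, or $j=1$ and $E_j(\tau)=\tau$. With $\rho=p_i/P_i$, however, $L_{ij}(\tau)=(2\rho-\rho^2)\tau-P_{i-1}$ is smaller than both $\tau$ and $P_{i-1}$, since $\rho\tau<P_{i-1}$. This contradicts $E_j(\tau)\le L_{ij}(\tau)$.
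\end{proof}

\section{Estimates for a single species}\label{sec:single}

Put $\sigma=2\alpha-1$. We write $O(t^{-\infty})$ for a quantity that is $O(t^{-r})$ for every $r$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(t^{-\infty})$. An error $o(t)$ in such an event means an error of at most $\delta t$, for each fixed $\delta>0$. Constants $C$ may depend on all fixed parameters.

\subsection{Last passage values}

List the indices that ring during a time interval as a word $w=w_1w_2\cdots$, and let $d\cdot w$ be the result of applying these rings to $d$. Only the letters up to $k$ matter for the first $k$ coordinates. For $j\le k$ define
\[
 G_w(j,k)=\max_\pi\ \sigma\,\#\{r:w_r=\pi(r)\},
\]
where $\pi$ runs over the nondecreasing maps from the positions of $w$ to $\{j,\ldots,k\}$. Then
\begin{equation}\label{eq:var}
 (d\cdot w)_k=\max_{j\le k}\bigl[d_j+G_w(j,k)\bigr].
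\end{equation}
For one letter this is \eqref{eq:move}, and the general case follows from $G_{ww'}(j,k)=\max_{j\le l\le k}[G_w(j,l)+G_{w'}(l,k)]$. The value $G_w(j,k)$ is nonincreasing in $j$ and nondecreasing in $k$. Taking the pointwise minimum and maximum of two optimal maps gives
\begin{equation}\label{eq:cross}
 G_w(j,k')+G_w(j',k)\le G_w(j,k)+G_w(j',k')\qquad(j\le j'\le k\le k').
\end{equation}
Write $G_t$ when $w$ is the word of rings in $(0,t]$. Reversing both time and the order of the indices shows that $(G_t(j,m))_{j\le m}$ and $(G_t(1,m+1-j))_{j\le m}$ have the same law. Set
\[
 \varphi(t,x)=\begin{cases}-(\sqrt t-\sqrt x)_+^2,&\alpha=0,\\ t+2\sqrt{tx},&\alpha=1.\end{cases}
\]
This function is concave in $x$, with derivative $(\sqrt{t/x}-1+\alpha)_+$.

\begin{lemma}\label{lem:rigid}
Fix $A,\delta,\varepsilon>0$. The following hold w.o.p.\ for all $1\le j\le k\le At$, where $l=k-j+1$.
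\begin{enumerate}
\item[(a)] $|G_t(j,k)-\varphi(t,l)|\le\delta t$.
\item[(b)] $|G_t(j,k)-\varphi(t,l)|\le t^{1/3+\varepsilon}$, provided that $l\ge\delta t$ and, if $\alpha=0$, that $|l-t|\ge\delta t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a union bound we may take $j=1$. Let $\lambda_{\max}(l,r)$ and $\lambda_{\min}(l,r)$ be the extreme eigenvalues of $XX^*$, where $X$ is an $l\times r$ matrix of independent complex Gaussian variables of mean zero and variance one. For integers $x\ge1$,
\[
\begin{aligned}
 \PP(-G_t(1,l)\ge x)&=\PP(\lambda_{\max}(l,x)\le t)&&(\alpha=0),\\
 \PP(G_t(1,l)\le x)&=\PP(\lambda_{\min}(l,l+x)\ge t)&&(\alpha=1).
\end{aligned}
\]
In the first case $-G_t(1,l)$ counts the jumps of particle $l$ in TASEP with step initial condition, and the identity is \cite[Proposition~1.4]{J00}. In the second case $G_t(1,l)$ is the length of a longest weakly increasing subsequence of a Poissonized word on $l$ letters, and the identity is \cite[Theorem~3]{TW}.

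By \cite[Theorem~2.10]{BEKYY}, if $l$ and $r$ are of order $t$, then $|\lambda_{\max}-(\sqrt r+\sqrt l)^2|\le t^{1/3+\varepsilon/2}$ w.o.p., uniformly in $l,r$. If $r-l>0$ is also of order $t$, the same bound holds for $\lambda_{\min}-(\sqrt r-\sqrt l)^2$. In each identity the corresponding spectral edge equals $t$ at $x=|\varphi(t,l)|$. Its derivative in $x$ is bounded below there, and $x$ is of order $t$, unless $\alpha=0$ and $l\ge(1+\delta)t$. In that remaining case $G_t(1,l)=0$ w.o.p., because otherwise the indices $1,\ldots,l$ ring in order before time $t$. This proves (b). Part (a) follows from (b) with a smaller $\delta$, by monotonicity in $l$, continuity of $\varphi$, and the fact that $\sigma G_t(1,1)$ is Poisson with mean $t$.
\end{proof}

The next lemma shows that inside a fan only the first few terms of \eqref{eq:var} matter.

\begin{lemma}[Localization]\label{lem:local}
Let $a,\theta>0$ satisfy $\theta(a+1-\alpha)^2<1$. Uniformly in $J\ge1$, with probability at least $1-Ce^{-J/C}-O(t^{-\infty})$,
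\[
 G_t(j,k)<G_t(1,k)-aj\qquad\text{for all }J\le j\le k\le\theta t.
\]
\end{lemma}

\begin{proof}
Choose $a'>a$ such that $\gamma=a'+1-\alpha$ satisfies $\theta\gamma^2<1$, and let $m=\lfloor\theta t\rfloor$. Add an index $0$ with a clock of rate $b=1+\sigma/\gamma$. Start a process $(\tilde d_0,\ldots,\tilde d_m)$ with $\tilde d_0=0$ and with independent gaps $\tilde d_k-\tilde d_{k-1}$ that are geometric on $\{0,1,\ldots\}$ with mean $a'$. The ratio of this geometric law is $b$ if $\alpha=0$ and $1/b$ if $\alpha=1$.

The law of the gaps is invariant. For $\alpha=0$ they form a series of $M/M/1$ queues with arrival rate $b$. For $\alpha=1$, a ring at $k$ adds a unit to gap $k$ if $k\ge1$, and removes a unit from the next nonzero gap if there is one. Let $k_1<\cdots<k_r$ index the nonzero entries of a gap vector, and put $k_0=0$ and $k_{r+1}=m$. The vector is entered either by a ring at some $k_s$ that removes a unit from a gap in $(k_s,k_{s+1}]$, or by a ring at $k_r$ that removes nothing. Relative to the weight of the vector, each of the $m$ transitions of the first kind has flux one, and the last transition has flux $b$. Their sum is the total ring rate $m+b$, as required.

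It follows that $\tilde d_m(t)=\sigma bt+a'm+o(t)$ w.o.p. The derivative of $\varphi(t,\cdot)$ exceeds $a'$ on $(0,m]$, so Lemma~\ref{lem:rigid}(a) gives, w.o.p.,
\[
 \max_{1\le j\le m}\bigl[\tilde d_j(0)+G_t(j,m)\bigr]\le\varphi(t,m)+o(t).
\]
The difference $\sigma bt+a'm-\varphi(t,m)=(\sqrt{t/\gamma}-\sqrt{\gamma m})^2$ is of order $t$. Hence $\tilde d_m(t)=G_t(0,m)$ w.o.p. On this event \eqref{eq:var} and \eqref{eq:cross} give, for $1\le k\le m$,
\[
 \tilde d_m(t)-\tilde d_k(t)\le G_t(0,m)-G_t(0,k)\le G_t(1,m)-G_t(1,k).
\]
For $k=m+1-j$ the left side is a sum of $j-1$ independent geometric variables of mean $a'$. It exceeds $aj$ for all $J\le j\le m$ outside an event of probability $Ce^{-J/C}$. By reversal, $G_t(1,m)-G_t(j,m)>aj$ for all such $j$ with the stated probability. Finally, $G_t(1,k)-G_t(j,k)\ge G_t(1,m)-G_t(j,m)$ for $j\le k\le m$ by \eqref{eq:cross}.
\end{proof}

\subsection{A uniformly random block}

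Let $U$ be a uniform binary word with $m$ ones and $h$ zeros, and let $d_k(0)$ count the zeros before its $k$th one. We call this a \emph{uniform block} if, as $t\to\infty$, the ratio $m/t$ has a finite positive limit and either $h/m\to g>0$ or $h=0$. In the latter case put $g=0$.

Let $h>0$. The word $U$ is a sequence of independent Bernoulli variables of mean $m/(m+h)$ conditioned on an event of probability at least $1/(m+h+1)$. Thus
\begin{equation}\label{eq:walk}
 \PP\bigl((d_k(0))_{k\le m}\in\cdot\,\bigr)\le(m+h+1)\,\PP\bigl((S_k)_{k\le m}\in\cdot\,\bigr),
\end{equation}
where $S$ is a random walk with geometric steps of mean $h/m$. Put $\omega_k=d_k(0)-kh/m$ and $\omega_0=0$. Bernstein's inequality and \eqref{eq:walk} show that, for each $\varepsilon>0$, w.o.p.
\begin{equation}\label{eq:holder}
 |\omega_j-\omega_k|\le t^{\varepsilon/2}|j-k|^{1/2}\qquad(0\le j,k\le m).
\end{equation}
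Let $k_0=\lfloor t(h/m+1-\alpha)^{-2}\rfloor$ if $h>0$, and let $k_0=\infty$ if $h=0$. We predict $d_k(t)$ by the following function of $U$:
\begin{equation}\label{eq:predict}
 \hat d_k=d_{k+1-l_k}(0)+\varphi(t,l_k),\qquad l_k=\min(k,k_0).
\end{equation}

\begin{lemma}[Transport of the initial data]\label{lem:transport}
Start from a uniform block and fix $\delta,\varepsilon>0$. The following hold w.o.p.
\begin{enumerate}
\item[(a)] $d_k(t)=\max_{0\le x\le k}[g(k-x)+\varphi(t,x)]+o(t)$, uniformly in $k\le m$.
\item[(b)] $|d_k(t)-\hat d_k|\le t^{1/3+\varepsilon}$ for $\delta t\le k\le m$, provided that $|k-t|\ge\delta t$ if $h=\alpha=0$.
\item[(c)] $|\hat d_{k+1}-\hat d_k|\le t^\varepsilon$ for $\delta t\le k<m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (c) follow from \eqref{eq:var}, \eqref{eq:holder} and Lemma~\ref{lem:rigid}(a). If $h=0$, then $d_k(t)=G_t(1,k)$ and (b) is Lemma~\ref{lem:rigid}(b).

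Let $h>0$ and substitute $j=k+1-l$ in \eqref{eq:var}. The concave function $\chi(l)=\varphi(t,l)-lh/m$ attains its maximum over $[0,k]$ within distance one of $l_k$. The ratio $l_k/t$ is bounded away from $0$, and if $\alpha=0$ it is also bounded above by a constant less than $1$. Hence, for a small fixed $\delta'>0$, Lemma~\ref{lem:rigid}(b) applies when $|l-l_k|\le\delta't$, and in this range
\[
 \chi(l)\le\chi(l_k)+C-(l-l_k)^2/(Ct)\qquad(l\le k).
\]
Outside this range $\chi(l)\le\chi(l_k)-t/C$ by concavity, so by Lemma~\ref{lem:rigid}(a) and \eqref{eq:holder} the maximum in \eqref{eq:var} is not attained there. Inside it, apply Lemma~\ref{lem:rigid}(b) with $\varepsilon/2$, together with \eqref{eq:holder} and
\[
 \sup_{x\ge0}\bigl[t^{\varepsilon/2}\sqrt x-x^2/(Ct)\bigr]=O(t^{1/3+2\varepsilon/3}).
\]
This bounds every term by $\hat d_k+t^{1/3+\varepsilon}$. The term $l=l_k$ gives the lower bound.
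\end{proof}

\section{Loss of information in the rarefaction fan}\label{sec:fan}

A partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ gives a state $d=-\lambda$ of the infinite single-species process. These states are the finite perturbations of the packed half-line $d\equiv0$.

\begin{theorem}[Finite perturbations are forgotten]\label{thm:merge}
Fix $\alpha\in\{0,1\}$, $\theta\in(0,\infty)$ and two partitions $\lambda,\tilde\lambda$. The total variation distance between the laws of $(d_k(t))_{k\le\theta t}$ started from $-\lambda$ and from $-\tilde\lambda$ tends to zero as $t\to\infty$. For $\alpha=0$ one may take $\theta=\infty$.
\end{theorem}

\begin{proposition}[A uniform block is forgotten in its fan]\label{prop:fan}
Start from a uniform block with $g>0$. If $\theta(g+1-\alpha)^2<1$ and $m'\le\min(m,\theta t)$, then $I\bigl(U;(d_k(t))_{k\le m'}\bigr)\to0$ as $t\to\infty$.
\end{proposition}

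\subsection{Perturbations that commute with the dynamics}

A \emph{Bernoulli step} with parameter $\beta\in(0,1)$ draws independent Bernoulli variables $b_k$ of mean $\beta$ and replaces $d$ by $d^+$, where
\[
 d^+_1=d_1+\sigma b_1,\qquad d_k^+=\max(d^+_{k-1},\,d_k+\sigma b_k)\quad(k\ge2).
\]
On the first $N$ coordinates this is the effect of ringing the indices $k\le N$ with $b_k=1$, in increasing order if $\alpha=0$ and in decreasing order if $\alpha=1$. For $\boldsymbol\beta\in(0,1)^c$, let $\mathsf B_{\boldsymbol\beta}$ be the kernel of $c$ successive steps with parameters $\beta_1,\ldots,\beta_c$. Let $\mathsf P_u$ be the semigroup of the process.

\begin{lemma}\label{lem:density}
On $N$ coordinates, $\mathsf B_{\boldsymbol\beta}\mathsf P_u=\mathsf P_u\mathsf B_{\boldsymbol\beta}$ for all $u\ge0$. Suppose that $\beta_r^2(N+c)\le u/2$ for every $r$, and let $w$ be the word of rings of the first $N$ clocks in a time interval of length $u$. Then there is a function $\xi=\xi(w)\ge0$ such that
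\[
 \E\xi=1,\qquad\E\xi^2\le2^{c^2},\qquad
 \mathsf B_{\boldsymbol\beta}\mathsf P_u f(d)=\E\bigl[\xi\,f(d\cdot w)\bigr]
\]
for every state $d$ and every bounded function $f$.
\end{lemma}

\begin{proof}
\emph{Knuth classes.} The Knuth relations are $xzy\equiv zxy$ for $x\le y<z$ and $yxz\equiv yzx$ for $x<y\le z$. If $\alpha=1$, then $G_w(j,k)$ is the length of a longest weakly increasing subsequence with letters in $[j,k]$. This is a Knuth invariant \cite[Chapter~3]{Fulton}, so by \eqref{eq:var} the action of $w$ depends only on its class.

If $\alpha=0$, the action depends only on the class of the reversed word. Indeed, letters that differ by at least two commute, so it suffices to compare $xzx$ with $xxz$, and $zxz$ with $xzz$, for $z=x+1$. The two words in each pair have the same effect on $d_x$. Both words in the first pair send $d_z$ to $\max(d_z-1,d_{x-1})$, and both words in the second send it to $\max(d_z-2,d_x-1,d_{x-1})$. From now on we reverse all words when $\alpha=0$. This preserves the law of $w$, and under either rule a Bernoulli step is then a strictly decreasing word.

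\emph{The density.} Knuth classes of words in $\{1,\ldots,N\}$ are indexed by semistandard tableaux and multiply by concatenation. Let $\iota$ be the linear map that sends the Schur polynomial $s_\nu(z_1,\ldots,z_N)$ to the sum of the classes of shape $\nu$. Then $\iota$ is a ring homomorphism (see \cite{LS} and \cite[Chapters~2 and~5]{Fulton}). It extends degree by degree to symmetric power series, and it sends the $k$th elementary symmetric polynomial to the sum of the strictly decreasing words of length $k$. With $v_i=z_i-1$, the laws of the class of $w$ and of the class of the $c$ Bernoulli steps are therefore $\iota(H)$ and $\iota(A)$, where
\[
 H=\prod_{i=1}^Ne^{uv_i},\qquad
 A=\prod_{r=1}^c\prod_{i=1}^N(1+\beta_rv_i)=\sum_\mu s_{\mu'}(\boldsymbol\beta)\,s_\mu(v).
\]
The last equality is the dual Cauchy identity. In it $\mu$ has at most $N$ rows and $c$ columns, and $\mu'$ is its conjugate. Both $\mathsf B_{\boldsymbol\beta}\mathsf P_u$ and $\mathsf P_u\mathsf B_{\boldsymbol\beta}$ apply a random class of law $\iota(AH)$, so they are equal. If $w$ has shape $\nu$, define $\xi$ as the ratio of the coefficients of $s_\nu(z)$ in $AH$ and in $H$. The denominator is positive, and $\xi$ is the density of $\iota(AH)$ with respect to $\iota(H)$. Only the second moment remains to be bounded.

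\emph{The second moment.} Let $\pi$ be the Poisson mass function of mean $u$. The Charlier polynomial $C_k$ has degree $k$ and satisfies
\[
 (z-1)^ke^{u(z-1)}=\sum_{x\ge0}\pi(x)C_k(x)z^x,\qquad
 \sum_{x\ge0}\pi(x)C_k(x)C_l(x)=\one\{k=l\}\frac{k!}{u^k}.
\]
Put $x_i=\nu_i+N-i$ and $\Gamma_\mu(x)=\det[C_{\mu_j+N-j}(x_i)]_{i,j\le N}$. The coefficient of $s_\nu(z)$ in a symmetric series is the coefficient of $z^x$ after multiplication by $\prod_{i<j}(z_i-z_j)=\prod_{i<j}(v_i-v_j)$. By the bialternant formula, the coefficient of $s_\nu(z)$ in $s_\mu(v)H$ is thus $\Gamma_\mu(x)\prod_i\pi(x_i)$. The number of tableaux of shape $\nu$ is proportional to $\prod_{i<j}(x_i-x_j)$, and hence to $\Gamma_\varnothing(x)$. So the shape of $w$ has law proportional to $\Gamma_\varnothing(x)^2\prod_i\pi(x_i)$, and $\xi=\sum_\mu s_{\mu'}(\boldsymbol\beta)\Gamma_\mu/\Gamma_\varnothing$. By the Cauchy--Binet formula the ratios $\Gamma_\mu/\Gamma_\varnothing$ are orthogonal, and
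\[
 \E\xi^2=\sum_\mu s_{\mu'}(\boldsymbol\beta)^2\prod_{j=1}^N\frac{(\mu_j+N-j)!}{(N-j)!\,u^{\mu_j}}
 \le\sum_\mu s_{\mu'}(\boldsymbol\beta)^2\Bigl(\frac{N+c}u\Bigr)^{|\mu|}.
\]
The Cauchy identity bounds the last sum by $\prod_{r,r'}\bigl(1-\beta_r\beta_{r'}(N+c)/u\bigr)^{-1}\le2^{c^2}$.
\end{proof}

We shall be able to use only small parameters $\beta_r$. The next lemma shows that these are enough. Let $\mathcal Y_c$ be the set of partitions with $\lambda_1\le c$.

\begin{lemma}\label{lem:span}
Applying $\mathsf B_{\boldsymbol\beta}$ to the infinite constant state $d\equiv-\alpha c$ gives a state $-\lambda$ with $\lambda\in\mathcal Y_c$ almost surely. Let $\rho_{\boldsymbol\beta}$ be the law of $\lambda$. For every $\beta_0\in(0,1)$, the laws $\rho_{\boldsymbol\beta}$ with $\boldsymbol\beta\in(0,\beta_0)^c$ span a dense subspace of $\ell^1(\mathcal Y_c)$.
\end{lemma}

\begin{proof}
Let $y_r=\beta_r$ if $\alpha=0$ and $y_r=1-\beta_r$ if $\alpha=1$. If $d^{(r)}$ is the state after $r$ steps, put $\lambda^{(r)}_k=\alpha(r-c)-d_k^{(r)}$. Then $\lambda^{(0)}=\varnothing$ and
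\[
 \lambda_k^{(r)}=\min\bigl(\lambda^{(r)}_{k-1},\ \lambda_k^{(r-1)}+b_{r,k}\bigr),
\]
where the $b_{r,k}$ are independent Bernoulli variables of mean $y_r$. Thus in each maximal run of equal parts, including the infinite run of zeros, the parts increase by one up to the first failure. Step $r$ adds a given vertical strip of size $l$ with probability $y_r^l(1-y_r)^e$, where $e\le c$ counts the runs in which a failure occurs. Chains of $c$ vertical strips ending at $\lambda$ correspond to semistandard tableaux of shape $\lambda'$. Hence $\rho_{\boldsymbol\beta}(\lambda)$ is a polynomial in $y$ equal to $s_{\lambda'}(y)$ plus terms of higher degree. On the complex unit polydisc its modulus is at most $2^{c^2}s_{\lambda'}(|y_1|,\ldots,|y_c|)$.

Suppose that a bounded function $f$ on $\mathcal Y_c$ annihilates the given laws. The number of tableaux of a given size with entries at most $c$ grows polynomially. So $\sum_\lambda f(\lambda)\rho_{\boldsymbol\beta}(\lambda)$ converges locally uniformly on the open polydisc and is analytic in $y$. It vanishes on an open real box, and therefore identically. If $f\ne0$, let $l$ be the least size of a partition in its support. The homogeneous part of degree $l$ is $\sum_{|\lambda|=l}f(\lambda)s_{\lambda'}(y)$, which is nonzero by linear independence of the Schur polynomials. Thus $f=0$, and the Hahn--Banach theorem completes the proof.
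\end{proof}

\subsection{Proofs of Theorem~\ref{thm:merge} and Proposition~\ref{prop:fan}}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Choose $c\ge1$ with $\lambda,\tilde\lambda\in\mathcal Y_c$, and take $\theta=\infty$ if $\alpha=0$. Call $(d_k(t))_{k\le\theta t}$ the \emph{observation}. We consider the constant initial state $-\alpha c$ and the initial states $-\mu$ with $\mu\in\mathcal Y_c$.

\emph{Truncation.} For integers $K,u\ge1$, \emph{truncating at time $u$} means replacing $d_k(u)$ by $d_{Ku}(u)$ for all $k>Ku$ and continuing with the same clocks. Let $e(u,t)$ be the probability that this changes the observation. We claim that, for some $K=K(\theta)$ and each of our initial states,
\begin{equation}\label{eq:trunc}
 \lim_{u\to\infty}\limsup_{t\to\infty}e(u,t)=0.
\end{equation}
If $\alpha=0$, take $K=2$. Truncation does nothing when $d_{2u}(u)=0$. If $\mu$ has $l$ nonzero parts, this equality can fail only if the indices $l+1,\ldots,2u$ ring in order by time $u$, and the probability of that tends to zero.

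If $\alpha=1$, choose $a>0$ with $2\theta a^2<1$. For $j>Ku$ and $l=\lceil aj/2\rceil$, counting weakly increasing subsequences gives
\[
 \PP(G_u(1,j)\ge l)\le\binom{j+l-1}{l}\frac{u^l}{l!}\le\Bigl(2^{1+2/a}\,\frac{2e}{aK}\Bigr)^l\le2^{-l}
\]
when $K$ is large. The initial coordinates lie in $[-c,0]$. So, with probability tending to one as $u\to\infty$, we have $d_j(u)-d_1(u)\le c+G_u(1,j)\le aj$ for all $j>Ku$. Apply Lemma~\ref{lem:local} to the interval $(u,t]$, with $2\theta$ in place of $\theta$ and $J=Ku$. On the intersection of the two events, every term with $j>Ku$ in \eqref{eq:var} for that interval is smaller than the term $j=1$. Truncation lowers only these terms, which proves \eqref{eq:trunc}. By Fatou's lemma and bounded convergence, \eqref{eq:trunc} also holds for mixtures of our initial states.

\emph{Averaging over time windows.} Fix $\boldsymbol\beta$ with $\beta_r^2<1/(6K)$ for all $r$. Let $O$ be the observation from the constant state, and let $\tilde O$ be the observation from $-\mu$ with $\mu\sim\rho_{\boldsymbol\beta}$. Take integers $u\ge2c$ and $J\ge1$, put $u_j=2^ju$, and let $t>u_J$. For $1\le j\le J$, let $\xi_j$ be the density in Lemma~\ref{lem:density} for the first $Ku_j$ clocks in the window $(u_{j-1},u_j]$. The hypothesis of the lemma holds because $Ku_j+c\le3K(u_j-u_{j-1})$. The windows are disjoint, so $\xi_1,\ldots,\xi_J$ are independent.

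Let $O_j$ and $\tilde O_j$ be the observations after truncation at time $u_j$. They are functions of the first $Ku_j$ coordinates at that time and of the later rings. On those coordinates
\[
 \mathsf B_{\boldsymbol\beta}\mathsf P_{u_j}=\mathsf P_{u_{j-1}}\,\mathsf B_{\boldsymbol\beta}\mathsf P_{u_j-u_{j-1}}.
\]
Hence $\E f(\tilde O_j)=\E[\xi_jf(O_j)]$ for every $f$ with values in $[0,1]$. Write $e$ and $\tilde e$ for the truncation probabilities of the two processes. By Cauchy--Schwarz,
\[
 \bigl|\E f(\tilde O)-\E[\xi_jf(O)]\bigr|\le\tilde e(u_j,t)+2^{c^2/2}e(u_j,t)^{1/2}.
\]
The average of $\xi_1,\ldots,\xi_J$ has mean one and variance at most $2^{c^2}/J$. Averaging over $j$ gives
\[
 \bigl|\E f(\tilde O)-\E f(O)\bigr|\le\frac{2^{c^2/2}}{\sqrt J}+\max_{j\le J}\Bigl[\tilde e(u_j,t)+2^{c^2/2}e(u_j,t)^{1/2}\Bigr],
\]
uniformly in $f$. Let $t\to\infty$, then $u\to\infty$, then $J\to\infty$. The total variation distance between the laws of $O$ and $\tilde O$ tends to zero.

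\emph{All partitions.} Let $Q_t^\mu$ be the law of the observation from $-\mu$, and let $Q_t$ be the law of $O$. The elements $\rho\in\ell^1(\mathcal Y_c)$ for which $\sum_\mu\rho(\mu)(Q_t^\mu-Q_t)\to0$ in total variation form a closed linear subspace. It contains the laws $\rho_{\boldsymbol\beta}$ just considered, so by Lemma~\ref{lem:span} it contains the point masses at $\lambda$ and $\tilde\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fan}]
Let $O=(d_k(t))_{k\le m'}$. For $1\le c\le h$, let $U^c$ be the prefix of $U$ that ends at its $c$th zero. It determines the capped state $\min(d_k(0),c)$. Let $O^c$ be the observation obtained from that state with the same clocks. In particular $O^h=O$.

\emph{The effect of capping.} Choose $a>g$ with $\theta(a+1-\alpha)^2<1$ and put $J=\lfloor c/a\rfloor$, so that $J\le m$ for large $t$. If $d_j(0)>aj$, then the first $j+\lfloor aj\rfloor$ letters of $U$ contain fewer than $j$ ones. Hoeffding's inequality for sampling without replacement bounds the probability of this by $Ce^{-j/C}$. Suppose that $d_j(0)\le aj$ for all $J\le j\le m$ and that the event of Lemma~\ref{lem:local} holds. Then the terms with $j\ge J$ in \eqref{eq:var} are smaller than the term $j=1$. Capping does not affect the other terms, since $d_J(0)\le c$. Therefore, uniformly in $c$,
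\begin{equation}\label{eq:cap}
 \PP(O^c\ne O)\le Ce^{-c/C}+O(t^{-\infty}).
\end{equation}

We need two elementary facts. The length $|U^c|$ is a sum of $c$ exchangeable spacings with geometric tails, so $\E|U^c|^2\le Cc^2$. Also, a random binary string of mean length at most $x$ has entropy at most
\[
 \psi(x)=(1+x)\log(1+x)-x\log x+x\log2,
\]
and $\psi(x)\to0$ as $x\downarrow0$. We now bound the two terms in $I(U;O)=I(U^c;O)+I(U;O\mid U^c)$.

\emph{The prefix.} The capped state is $c-\lambda$ for a partition $\lambda$ determined by $U^c$. For fixed $c$ the laws of $U^c$ are tight, so Theorem~\ref{thm:merge} gives $\Delta(U^c;O^c)\to0$. By \eqref{eq:cap}, $\limsup_t\Delta(U^c;O)\le Ce^{-c/C}$. Conditionally on $O$, couple $U^c$ maximally with a string $X$ that has the unconditional law of $U^c$. Then $X$ is independent of $O$ and $\PP(X\ne U^c)=\Delta(U^c;O)$. Let $V$ equal $U^c$ if $X\ne U^c$, and let $V$ be empty otherwise. By Cauchy--Schwarz,
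\[
 I(U^c;O)\le H(U^c\mid X)\le H(V)\le\psi\bigl(Cc\,\Delta(U^c;O)^{1/2}\bigr).
\]

\emph{The rest of the word.} Let $R$ be the least $r\ge1$ with $O^r=O$. Let $V'$ equal $U^R$ if $R>c$, and let $V'$ be empty otherwise. The vector $O^r$ increases to $O$ with $r$, so $R\le c$ implies $O^c=O$. Hence $O$ is a function of $U^c$, $V'$ and the clocks. The clocks are independent of $U$, and so $I(U;O\mid U^c)\le H(V')\le\psi(\E|V'|)$. By \eqref{eq:cap},
\[
 \E|V'|\le\sum_{r=c+1}^hCr\,\PP(O^{r-1}\ne O)^{1/2}\le Ce^{-c/C}+O(t^{-\infty}).
\]
Both terms therefore vanish when we let $t\to\infty$ and then $c\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $t=\tau n$. Species $i$ starts from a uniform block with $g=g_i:=P_{i-1}/p_i=\gamma_i-1+\alpha$. Put $\kappa_i=\tau/\gamma_i^2\in(0,\infty]$, so that $\kappa_i<p_i$ exactly when $\tau<T_i$. For $\kappa\ge0$ define
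\[
 D_i(\kappa)=\max_{0\le x\le\kappa}\bigl[g_i(\kappa-x)+\varphi(\tau,x)\bigr]-\sigma\tau
 =\begin{cases}2\sqrt{\tau\kappa}-(1-\alpha)\kappa,&\kappa\le\kappa_i,\\ \tau/\gamma_i+g_i\kappa,&\kappa\ge\kappa_i,\end{cases}
\]
and
\[
 Z_{ij}(\kappa)=\begin{cases}D_i(\kappa)-P_{i-1},&j<i,\\ D_i(\kappa)+\kappa-P_i,&j>i.\end{cases}
\]
Each $Z_{ij}$ is continuous and strictly increasing. Omitting the argument $\tau$, we have $Z_{ij}(p_i)=E_i>0$, and $Z_{ij}(\kappa_i)=L_{ij}$ for $i\ge2$. By Lemma~\ref{lem:transport}(a), the variables \eqref{eq:zeta} at time $t$ satisfy w.o.p.
\begin{equation}\label{eq:lln}
 \zeta_{ij}(k)=\sigma t+nZ_{ij}(k/n)+o(n),\qquad\text{uniformly in }k\le n_i.
\end{equation}

\subsection{After the cutoff}

If $i\ge2$ and $\tau>T_i$, then $I(U_i;\mathbf d_i(t))\to0$ by Proposition~\ref{prop:fan}. The pairs $(U_i,\mathbf d_i(t))$ are independent and $U_1$ is deterministic. For $\tau>\bar\tau_\alpha$ this gives
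\[
 I(W_0;W_t)\le I(W_0;\eta_t)=\sum_{i\ge2}I(U_i;\mathbf d_i(t))\to0.
\]

Now let $\tau^*_\alpha<\tau\le\bar\tau_\alpha$, and take $i\ge2$ with $T_i\ge\tau$. By \eqref{eq:tau}, $\tau>\tau_{ij}$ for all $j\ne i$. Hence
\[
 E_j<Z_{ij}(\kappa_i)\le Z_{ij}(p_i)=E_i\qquad(j\ne i).
\]
In particular, there is only one such $i$. Choose $\kappa\in(0,\kappa_i)$ with $E_j<Z_{ij}(\kappa)$ for all $j\ne i$, and let $k=\lfloor\kappa n\rfloor$. By \eqref{eq:lln}, w.o.p.\ $\zeta_{ji}(n_j)<\zeta_{ij}(k)$ for all $j\ne i$. Lemma~\ref{lem:read}(a) and induction on $|i-j|$ show that all other species then lie to the left of $(i,k)$.

Let $O$ consist of $(\mathbf d_j(t))_{j\ne i}$ and $(d_{i,l}(t))_{l\le k}$. Proposition~\ref{prop:fan} applies to each species above $1$, so $I(W_0;O)\to0$. By Lemma~\ref{lem:read}(b), $W_t$ equals a deterministic function of $O$ w.o.p. There are at most $q^n$ words, so Fano's inequality gives $H(W_t\mid O)\to0$. Consequently
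\[
 I(W_0;W_t)\le I(W_0;O)+H(W_t\mid O)\to0.
\]
The statements about $\Delta$ follow from Pinsker's inequality.

\subsection{Before the cutoff}

\emph{A visible stretch outside the fan.} Let $\tau<\tau^*_\alpha$. There are $i\ge2$ and $j\ne i$ with $\kappa_i<p_i$ and $Z_{ij}(\kappa_i)<E_j$. Choose a closed interval $\mathcal K\subset(\kappa_i,p_i)$ of positive length on which $Z_{ij}<E_j$ and on which none of the functions $Z_{il}-E_l$, $l\ne i$, vanishes. Replace $j$ by the index nearest to $i$, on the same side, for which $Z_{ij}<E_j$ on $\mathcal K$. Every $l$ strictly between $i$ and $j$ then has $Z_{il}>E_l$ on $\mathcal K$. As above, w.o.p.\ all these intermediate species lie to the left of $(i,k)$ for every $k\in n\mathcal K$.

Let $Y_k$ be the number of letters $j$ before the $k$th letter $i$ in $W_t$. By Lemma~\ref{lem:read}(a), w.o.p.
\begin{equation}\label{eq:Y}
 Y_k=\#\{l\le n_j:\zeta_{ji}(l)<\zeta_{ij}(k)\}\qquad(k\in n\mathcal K).
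\end{equation}
We have $Z_{ji}(0)<Z_{ij}(\kappa)<Z_{ji}(p_j)$ on $\mathcal K$. The second inequality holds by the choice of $j$. The first follows from $Z_{ji}(0)=Z_{ij}(0)$ if $|i-j|=1$. Otherwise an intermediate $l$ gives $Z_{ij}(\kappa)=Z_{il}(\kappa)>E_l>0>Z_{ji}(0)$. Thus $y=Z_{ji}^{-1}\circ Z_{ij}$ is a continuous, strictly increasing map from $\mathcal K$ into $(0,p_j)$. Shrink $\mathcal K$ so that $y$ avoids the value $\tau$. By \eqref{eq:lln} and \eqref{eq:Y}, $Y_k=ny(k/n)+o(n)$ uniformly, w.o.p. Hence Lemma~\ref{lem:transport}(b),(c) apply to species $j$ at the indices $Y_k$ and $Y_k+1$.

\emph{A test of independence.} Fix $\varepsilon\in(0,1/12)$. Define $\hat\zeta_{ij}$ and $\hat\zeta_{ji}$ by substituting the predictions \eqref{eq:predict} in \eqref{eq:zeta}. They are functions of $U_i$ and of $U_j$, respectively. By \eqref{eq:Y}, $\zeta_{ji}(Y_k)<\zeta_{ij}(k)\le\zeta_{ji}(Y_k+1)$. So w.o.p., for all $k\in n\mathcal K$,
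\begin{equation}\label{eq:test}
 Y_k\ge1\qquad\text{and}\qquad\bigl|\hat\zeta_{ij}(k)-\hat\zeta_{ji}(Y_k)\bigr|\le3t^{1/3+\varepsilon}.
\end{equation}
This defines an event $\mathcal A$ that depends only on $(W_0,W_t)$, and $\PP(\mathcal A)\to1$.

Let $\QQ$ be the product of the laws of $W_0$ and $W_t$. Under $\QQ$, condition on $W_t$ and $U_j$, which leaves $U_i$ uniform. For species $i$ we have $k_0/n\to\kappa_i$, so $k>k_0$ for all $k\in n\mathcal K$ when $n$ is large. Then \eqref{eq:test} confines each $d_{i,k+1-k_0}(0)$ to a prescribed interval of length $6t^{1/3+\varepsilon}$. Select $M\ge n^{1/3-4\varepsilon}/C$ indices in $n\mathcal K$ at spacing $\lceil n^{2/3+4\varepsilon}\rceil$. Between successive selected indices, the increment of the walk in \eqref{eq:walk} takes any given value with probability at most $Cn^{-1/3-2\varepsilon}$. It follows that
\[
 \QQ(\mathcal A)\le(n+1)\,(Cn^{-\varepsilon})^{M-1}.
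\]
Therefore $\Delta(W_0;W_t)\ge\PP(\mathcal A)-\QQ(\mathcal A)\to1$. Data processing for relative entropy gives, for large $n$,
\[
 I(W_0;W_t)\ge\PP(\mathcal A)\log\frac1{\QQ(\mathcal A)}-\log2\ge n^{1/3-4\varepsilon}.
\]

\emph{The full configuration.} If $\tau<\bar\tau_\alpha$, take $i\ge2$ with $\kappa_i<p_i$ and any closed interval $\mathcal K\subset(\kappa_i,p_i)$ of positive length. Replace \eqref{eq:test} by $|\hat d_{i,k}-d_{i,k}(t)|\le t^{1/3+\varepsilon}$. This event depends only on $(W_0,\eta_t)$, and the same two probability estimates apply. The proof of Theorem~\ref{thm:main} is complete.\qed

\section{Distinct species}\label{sec:distinct}

Let $q=n$. The two rules coincide, and we use no reflection. By \cite[Theorem~3.1]{Lee}, $\eta_t$ is in bijection with the vector $X=(M_i+N_i)_{i\le n}$. Here $M$ is determined by $\eta_0$, the $N_i$ are independent Poisson variables of mean $t$, and the site of species $i$ differs from $X_i$ by less than $n$. Let $\Phi$ be the standard normal distribution function.

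\begin{theorem}[No cutoff for distinct species]\label{thm:distinct}
Start $n$ distinct species on consecutive sites with a uniform word, and let $t=\tau n^3$ with $\tau>0$ fixed. As $n\to\infty$,
\[
 I(W_0;W_t)\to\frac1{72\tau},\qquad\Delta(W_0;W_t)\to2\Phi\Bigl(\frac1{12\sqrt\tau}\Bigr)-1.
\]
The same limits hold with $\eta_t$ in place of $W_t$.
\end{theorem}

\begin{proof}
\emph{The likelihood ratio.} By Section~\ref{sec:model}, $W_0$ is in bijection with $M$, and the $M_i$ are independent and uniform on $\{0,\ldots,i-1\}$. We work under the product $\QQ$ of the laws of $M$ and $X$. Put
\[
 a_i=\frac{M_i-\E M_i}{\sqrt t},\qquad V_i=\frac{X_i-t}{\sqrt t},\qquad S=\sum_ia_iV_i,\qquad s^2=\frac1{36\tau}.
\]
Then $|a_i|\le Cn^{-1/2}$ and $\sum_i\E a_i^2\to s^2$. The $V_i$ are independent and converge with all moments to a standard normal variable, uniformly in $i$.

Let $\pi$ be the Poisson mass function of mean $t$. The true law of $(M,X)$ has density $\Lambda=\prod_i\Lambda_i$, where
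\[
 \Lambda_i=\frac{\pi(X_i-M_i)}{i^{-1}\sum_{l<i}\pi(X_i-l)}\le n.
\]
If $|V_i|\le n^{1/10}$ and $0\le l<n$, then $\pi(X_i-l)/\pi(X_i)=\prod_{r<l}[(X_i-r)/t]=1+lV_i/\sqrt t+O(n^{-4/5})$. The condition on $V_i$ holds w.o.p., so $\|\Lambda_i-1-a_iV_i\|_2=O(n^{-4/5})$. Both $\Lambda_i$ and $1+a_iV_i$ have mean one. Their second moments and their mixed moment are therefore all $1+\E(a_iV_i)^2+O(n^{-13/10})$. By independence, $\Lambda$ is bounded in $L^2$ and $\|\Lambda-\prod_i(1+a_iV_i)\|_2\to0$.

Lyapunov's theorem shows that $S$ converges in law to a centered normal variable of variance $s^2$. Also $\sum_i(a_iV_i)^2\to s^2$ and $\sum_i|a_iV_i|^3\to0$ in probability. Hence $\Lambda-e^{S-s^2/2}\to0$ in probability.

\emph{Passing to the word.} Let $R_i$ be the position of the letter $i$ in $W_t$. Since $n=o(\sqrt t)$, uniform convergence of the empirical distribution function of the $V_i$ gives $\max_i|R_i/(n+1)-\Phi(V_i)|\to0$ in probability. Let $\hat V_i$ be the point of $[-K,K]$ nearest to $\Phi^{-1}(R_i/(n+1))$, and put $\hat S=\sum_ia_i\hat V_i$. This is a function of $(W_0,W_t)$. Under $\QQ$ the $a_i$ are centered, independent, and independent of $X$. So
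\[
 \E(S-\hat S)^2\le\frac Cn\sum_i\E(V_i-\hat V_i)^2,
\]
which tends to zero as $n\to\infty$ and then $K\to\infty$. The map $x\mapsto\min(e^{x-s^2/2},A)$ is Lipschitz for each $A$, and $\Lambda$ is bounded in $L^2$. Hence the $L^1$ distance from $\Lambda$ to the functions of $(W_0,W_t)$ tends to zero. Consequently $\Lambda'=\E[\Lambda\mid W_0,W_t]$ satisfies $\|\Lambda'-\Lambda\|_1\to0$.

The variable $\Lambda'$ is the density of the true law of $(W_0,W_t)$ with respect to the product law. Both $\Lambda$ and $\Lambda'$ are bounded in $L^2$ and have the same lognormal limit. Thus $\E[\Lambda'\log\Lambda']\to s^2/2$ and $\frac12\E|\Lambda'-1|\to2\Phi(s/2)-1$, and likewise for $\Lambda$.
\end{proof}

In this proof the other particles act as a ruler against which the word measures the position of each one. If the ruler arrives late, the information can increase.

\begin{proposition}[Failure of monotonicity]\label{prop:mono}
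For every sufficiently large $n$ there are fixed initial sites for $n$ distinct species, a prior that is uniform on two words, and times $t<t'$ such that $I(W_0;W_t)<I(W_0;W_{t'})$.
\end{proposition}

\begin{proof}
Let $U$ be uniform on $\{-1,1\}$. Take independent standard Brownian motions $B_l$ and put $X_1=U+B_1$, $X_2=-U+B_2$ and $X_l=R+B_l$ for $3\le l\le n$. Let $\Pi_u$ be the ordering of $X_1(u),\ldots,X_n(u)$, and let $I_0$ be the information about $U$ in the sign of $X_1(1)-X_2(1)$. This sign is not a sufficient statistic, so $I_0<I(U;X_1(1),X_2(1))$. Hence there are $\delta>0$ and a finite partition of $\mathbb R$ into intervals such that the pair of intervals containing $X_1(1+\delta)$ and $X_2(1+\delta)$ carries information $I_1>I_0$ about $U$.

Take $R=\sqrt{(2+\delta)\log n}$. The number of $l\ge3$ with $X_l(u)\le x$ is binomial with mean $m_u(x)=(n-2)\Phi((x-R)/\sqrt u)$. For fixed $x<x'$, as $n\to\infty$,
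\[
 m_1(x)\to0,\qquad m_{1+\delta}(x)\to\infty,\qquad m_{1+\delta}(x')/m_{1+\delta}(x)\to\infty.
\]
At time $1$, with probability tending to one, particles $1$ and $2$ are the leftmost two. The ordering $\Pi_1$ is then determined by their order and by variables independent of $(U,B_1,B_2)$. At time $1+\delta$, with probability tending to one, the rank of particle $1$ exceeds $m_{1+\delta}(x)$ exactly when $X_1(1+\delta)>x$, and the same holds for particle $2$. The ordering $\Pi_{1+\delta}$ then determines the pair of intervals. Since $U$ is binary, changing an observation on an event of vanishing probability changes its information about $U$ by $o(1)$. Therefore
\[
 \limsup_nI(U;\Pi_1)\le I_0<I_1\le\liminf_nI(U;\Pi_{1+\delta}).
\]

Fix a large $n$. For a large integer $L$, start species $1$ at $UL$, species $2$ at $-UL$, and species $l\ge3$ at $\lfloor RL\rfloor+l$. The occupied sites are fixed, and $W_0$ is in bijection with $U$. By the Poisson representation and the central limit theorem, $(U,W_{uL^2})$ converges in law to $(U,\Pi_u)$ as $L\to\infty$. These laws live on a fixed finite set, so $t=L^2$ and $t'=(1+\delta)L^2$ have the required property for large $L$.
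\end{proof}

\section{Summary and open problems}\label{sec:summary}

From consecutive sites and a uniform word, a fixed number of species in positive proportions forget their order abruptly at time $\tau^*_\alpha n$ under either rule (Theorem~\ref{thm:main}). The full configuration forgets at time $\bar\tau_\alpha n$, which can be strictly later. Distinct species forget gradually on the scale $n^3$ (Theorem~\ref{thm:distinct}).

\paragraph{The cutoff window.}
Theorem~\ref{thm:main} says nothing at $\tau=\tau^*_\alpha$, and the density argument in Lemma~\ref{lem:span} gives no rate of convergence after the cutoff. We also have not proved an upper bound matching $n^{1/3-o(1)}$ before it. The scales in Lemma~\ref{lem:transport} suggest a window of order $n^{2/3}$. Is this correct, and is there a limit profile?

\paragraph{A growing number of species.}
Take $q$ species with $n/q$ particles each. There is a cutoff for fixed $q$ and none for $q=n$. How fast can $q$ grow before the cutoff disappears?

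\paragraph{Monotonicity.}
Proposition~\ref{prop:mono} uses many particles on widely separated sites. It leaves open the case $n=3$ and the case of consecutive sites with a uniform prior.

\end{document}
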